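# ACCELERATED HYBRID DYNAMICS FOR BAYESIAN LEARNING: POSTERIOR SAMPLING AT THE COST OF OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many passes over the data are needed to draw one sample from a Bayesian posterior. The prior is standard normal on $\mathbb R^d$, and each of $N$ observations has a concave log-likelihood with $L$-Lipschitz gradient. We construct a hybrid sampler that alternates full passes with a kinetic dynamics driven by single observations. For $N\ge d^2$ it reaches total variation error $\delta$ from a cold start in $\sqrt L+\sqrt d$ passes, up to factors polylogarithmic in the problem parameters and $1/\delta$. When $L\ge d$, this is the cost of accelerated finite-sum optimization. Earlier high-accuracy bounds for finite-sum sampling are at least $L\sqrt{Nd}$ passes. We also prove that every randomized algorithm needs order $\min\{\sqrt L,\sqrt{d/\log N}\}$ passes. Hence for $L\asymp d$, the scale of logistic regression with bounded features, the optimal number of passes is $\sqrt d$ up to logarithms.

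**Key words:** Bayesian learning, stochastic gradient, acceleration, finite-sum sampling, hypocoercivity.

**AMS Subject Classification.** 65C05, 60J25, 68Q25.

## 1. Introduction.

This paper concerns the cost of sampling the posterior

$$\pi\propto e^{-V},\qquad V(\theta)=\tfrac12|\theta|^2+\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta)=-\log p(x_i|\theta),\tag{1.1}$$

where each $f_i$ is convex on $\mathbb R^d$ with $L$-Lipschitz gradient, $L\ge1$. The condition number is at most $\kappa=1+NL$. A *query* returns $f_i(\theta)$ and $\nabla f_i(\theta)$ for one $i$ and one $\theta$. A *pass* is $N$ queries.

In optimization, it is well understood how to combine cheap stochastic gradients with accurate full gradients. The hybrid method of [1] was an early step. Accelerated variance reduction [2] minimizes $V$ with $\widetilde O(N+\sqrt{N\kappa})$ queries, or $\widetilde O(\sqrt L)$ passes, and this is optimal in sufficiently high dimension [3]. Here $\widetilde O$ hides logarithmic factors.

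For sampling, He and Xin [4] brought the hybrid idea to the stochastic gradient Langevin dynamics of [5]. They studied weak convergence and reported numerical gains, but did not bound the cost. Variance-reduced Langevin methods [6, 7] have costs polynomial in the inverse accuracy. With polylogarithmic dependence on the accuracy, the best query bounds we know are $\widetilde O(N+\kappa(\sqrt{Nd}+d))$ in [8] and $\widetilde O(N+\kappa(\sqrt{Nd}+N^{2/3}d^{1/3}))$ in [9]. They hold under weaker assumptions than ours, but for (1.1) both are at least $L\sqrt{Nd}$ passes. Full gradient methods are very efficient for bounded $\kappa$ [10]. When $\kappa$ is polynomially large, they need about $d$ passes merely to locate the mode of a Gaussian [11].

We show that acceleration and subsampling can be combined for sampling. Theorem 3.7 gives a high-accuracy sampler, with no warm start, that uses

$$\widetilde O\big(N\sqrt L+N\sqrt d+d\sqrt{NL}\big)$$

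queries in expectation. For $N\ge d^2$ and $L\ge d$ this is $\widetilde O(\sqrt{N\kappa})$, the optimization rate, with no further power of the dimension. Theorem 4.1 gives a lower bound that matches it when $L\asymp d$.

The difficulty is that subsampling noise must be balanced by friction, and friction destroys acceleration. We attach to each observation a scalar coordinate that follows its loss. Friction then acts only on the gap between the loss and this coordinate. The gap is tightly confined, so this friction is harmless.

Several ingredients have precedents. The extra coordinates are soft versions of slice variables [12]. Replacing forces by velocity jumps follows [13, 14], and centering at the mode is standard [7, 13]. Accelerated convergence of kinetic diffusions was proved in $L^2$ in [15] and in entropy in [16]. Lemma 3.4 adapts the optimal transport idea of [16] to a jump process. The lower bound uses a variant of the wall construction of [17].

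Section 2 describes the algorithm, and Section 3 proves the upper bound. Section 4 contains the lower bound and the logistic regression examples. Section 5 lists what remains open.

## 2. Preliminary Results.

**Assumption A.** In (1.1), each $f_i$ is convex and $\nabla f_i$ is $L$-Lipschitz, where $L\ge1$.

Only queries are counted. Real arithmetic, and integration or simulation of explicit one-dimensional laws, are taken to be exact. We write $\rho(Q)=\int Q\,d\rho$ and use the entropy inequality

$$\rho(Q)\le \mathrm{KL}(\rho\|\nu)+\log\nu(e^Q).\tag{2.1}$$

We also use three known facts.

**(F1)** [2] A point with $EV-\min V\le\varepsilon$ can be found with $O(N\sqrt L\log(2+(V(0)-\min V)/\varepsilon))$ queries.

**(F2)** [18] Let $\nu\propto e^{-U}$, with $U$ convex and $C^1$. For every law $\rho$ there is a coupling $X\sim\nu$, $Y\sim\rho$ with
$$E[U(Y)-U(X)-\langle\nabla U(X),Y-X\rangle]\le \mathrm{KL}(\rho\|\nu).$$
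In particular, $\frac12W_2^2(\rho,\nu)\le \mathrm{KL}(\rho\|\nu)$ if $U$ is 1-strongly convex.

**(F3)** (Brenier, McCann; see [19]) For densities $\rho,\nu$ with finite second moments, the $W_2$-optimal coupling is unique and has the form $(X,T(X))$, where $T$ is the gradient of a convex function. The absolutely continuous part $\nabla T$ of its derivative satisfies $\rho=\nu(T)\det\nabla T$, $\rho$-almost everywhere.

**Centering.** Repeat (F1) until a pass confirms that $|\nabla V(\hat\theta)|\le1$. Put
$$g_i(\theta)=f_i(\theta)-f_i(\hat\theta)-\langle\nabla f_i(\hat\theta),\theta-\hat\theta\rangle,\qquad S=\sum_i g_i .$$
After translating $\theta$ and dropping a constant, we have

$$V=\tfrac12|\theta|^2+S,\qquad |\hat\theta|\le1,\qquad 0\le g_i\le\tfrac L2|\theta-\hat\theta|^2,\qquad |\nabla g_i|^2\le2Lg_i.\tag{2.2}$$

Fix $\delta\in(0,1/2]$ and let $B=\lceil C_0\log(2NdL/\delta)\rceil$, where $C_0$ is a large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. The letter $\eta$ denotes any nonnegative quantity bounded by $(2NdL)^Ce^{-cB}$. It may change from line to line, and in the end $C_0$ is chosen so that $\eta\le\delta$.

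**The extended target.** Call $r=(r_1,\dots,r_N)$ *admissible* if $r_i>0$ and $B^6d\le r_i^2\le2B^7Ld^2$ for all $i$. Let
$$\chi(a)=\tfrac12a_+^2\quad(a\le B),\qquad \chi(a)=Ba-\tfrac12B^2\quad(a>B).$$
For $Z=(\theta,z)\in\mathbb R^{d+N}$, define the gaps $a_i=g_i(\theta)-r_iz_i$ and

$$U_0=\tfrac12|Z|^2+\sum_i\alpha_ir_iz_i,\qquad U=U_0+\sum_i\chi(a_i),\qquad \nu\propto e^{-U}.$$

Each $a_i$ is convex in $Z$, so $U$ is 1-strongly convex. Define $\phi_i$ by $\phi_i(0)=0$ and

$$e^{-\phi_i(g)}\propto\int\exp\Big(-\frac{(g-a)^2}{2r_i^2}-\alpha_i(g-a)-\chi(a)\Big)da.\tag{2.3}$$

We choose $\alpha_i\in[1/2,2]$ so that $\phi_i'(0)=1$, which is possible by Lemma 3.1. The $\theta$-marginal of $\nu$ is
$$\pi_r\propto e^{-V-P},\qquad P=\sum_i\big(\phi_i(g_i)-g_i\big).$$

We add a velocity $v\in\mathbb R^{d+N}$ and real variables $o_i$, which keep a noisy record of unusually large gaps. With $y_i=|o_i-(a_i-B)_+|$, put
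$$\Pi\propto\exp\Big(-U(Z)-\sum_i y_i-\tfrac12|v|^2\Big).$$
The $Z$-marginal of $\Pi$ is $\nu$. The gradient that requires a query to observation $i$ is
$$F_i=\nabla_Z\big(\chi(a_i)+y_i\big)=p_i\nabla a_i,$$
where $p_i=(a_i)_+$ if $a_i\le B$, and $p_i=B\pm1$ almost everywhere otherwise. The quantities
$$w_i=r_i|z_i|+|o_i|+B,\qquad \Lambda_i=2B\,(r_i^2+4Lw_i)^{1/2}$$
are known without a query.

**The dynamics.** Between jumps, $\dot Z=v$ and $\dot v=-\nabla U_0(Z)$. This is an explicit harmonic motion and needs no queries. Each $i$ has two kinds of jumps, and each costs one query.

- *Kick.* At rate $B\Lambda_i$, compute $F_i$. With probability $\min\{1,|F_i|/\Lambda_i\}$, replace the component $s=s_i$ of $v$ along $\nabla a_i/|\nabla a_i|$ by
$$s'=B-\sqrt{(B-s)^2+2\xi}\quad\text{if }s\le B,\qquad s'\sim\mathcal N(0,1)\quad\text{if }s>B,\tag{2.4}$$
where $\xi$ is a fresh standard exponential variable.
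- *Record.* At rate $B^3\sqrt L$, redraw $o_i$ from its conditional law under $\Pi$.

Let $\rho_0$ be uniform on the ball of radius $(NL)^{-1/2}$ about $\hat\theta$. On this ball $S\le1/2$. An *epoch* started at $\theta$ has three parts.

1. Make a full pass and draw $(z,o,v)$ from $\Pi(\cdot\,|\,\theta)$.
2. Run the dynamics for an independent time, uniform on $[0,2]$.
3. Make a full pass. If $S(\theta)>Bd$, replace $\theta$ by a draw from $\rho_0$.

The routine $\mathrm{Sample}(r)$ runs $34B^2$ epochs from $\rho_0$. Its output always satisfies $S\le Bd$.

**The algorithm.** Start with $r_i^2=B^6d$ and perform the following update $B$ times. Call $\mathrm{Sample}(r)$ independently $B$ times, let $q_i$ be the largest value of $g_i$ at the outputs, and set

$$r_i^2\leftarrow B^6d\,(1+Lq_i).\tag{2.5}$$

Since $q_i\le Bd$, the vector $r$ stays admissible. Finally, draw $\theta$ from $\mathrm{Sample}(r)$ and accept it with probability $\min\{1,e^{P(\theta)-1}\}$. Make at most $B$ attempts, and return $\hat\theta$ if all fail.

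## 3. Entropy method.

Throughout this section Assumption A holds and $r$ is admissible. We write $\mathrm{KL}(z|\theta)$ and $\mathrm{KL}(v|Z)$ for averaged conditional relative entropies with respect to the corresponding conditional laws of $\Pi$. We begin with moment estimates.

**LEMMA 3.1.**

*(a) The numbers $\alpha_i$ exist. The function $P$ is convex, and $0\le P\le\sum_ig_i^2/r_i^2$.*

*(b) Both $\pi(e^{S/2})$ and $\pi_r(e^{S/2})$ are at most $e^d$, and $\mathrm{KL}(\rho_0\|\pi_r)\le Bd/16$.*

*(c) $\nu((a_i-B)_+^2)\le\eta$.*

*(d) If the law of $(Z,o,v)$ has relative entropy $H$ with respect to $\Pi$, then*

$$E|v|^2+E\sum_iw_i\le C(H+BN+d),\tag{3.1}$$

$$\sum_iE[\chi(a_i);a_i>B]\le2\,\mathrm{KL}(z|\theta)+2B\,E[S;S>Bd]+\eta.\tag{3.2}$$

*Proof.* Under $\nu$ the gaps are independent given $\theta$, and $a_i$ has density proportional to

$$\exp\big((\alpha_i+g_i/r_i^2)a-a^2/(2r_i^2)-\chi(a)\big).\tag{3.3}$$

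Let $a_i^0$ have this law with $g_i=0$. Its density is at most $Ce^{-|a|/2}$, uniformly in $\alpha_i\in[1/2,2]$. By monotone likelihood ratios and convexity of $\chi$, the variable $a_i$ is stochastically increasing in $g_i$, while $a_i-g_i$ is stochastically decreasing. The quantile coupling therefore gives

$$a_i^0\le a_i\le a_i^0+g_i,\tag{3.4}$$

with the $a_i^0$ independent of each other and of $\theta$.

(a) Differentiating (2.3) gives $\phi_i'(0)=\alpha_i-Ea_i^0/r_i^2$. Since $|Ea_i^0|\le C$, the intermediate value theorem provides $\alpha_i$. Next, $\phi_i''=r_i^{-2}-r_i^{-4}\mathrm{Var}(a_i)\le r_i^{-2}$, and $\phi_i$ is convex by Prékopa's theorem. So on $[0,\infty)$ the function $\phi_i(g)-g$ is convex, nondecreasing, and between $0$ and $g^2/r_i^2$.

(b) The function $W=V+P$ is convex, with $W\ge S$ and $W(\hat\theta)\le1/2$. Hence $W((\theta+\hat\theta)/2)\le W(\theta)/2+1/4$. Integrating gives $\int e^{-W/2}\le2^de^{1/4}\int e^{-W}$, so $\pi_r(e^{S/2})\le e^d$. The same argument applies to $V$. On the support of $\rho_0$ we have $W\le3$, and $\int e^{-W}\le(2\pi)^{d/2}$. Thus $\mathrm{KL}(\rho_0\|\pi_r)\le Cd\log(2NdL)\le Bd/16$.

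(c) If $g_i\le r_i^2$, the density (3.3) is at most $Ce^{3a-\chi(a)}$ for $a>0$. If $g_i>r_i^2$, then $S>Bd$, and we use (3.4) and (b).

(d) We have $w_i\le g_i+2|a_i|+y_i+B$. Under $\Pi$, (3.4) gives $\sum w_i\le3S+\sum(2|a_i^0|+y_i)+BN$, where the $y_i$ are independent standard exponentials. Apply (2.1) to $(|v|^2+\sum w_i)/8$ to obtain (3.1).

For (3.2), apply (2.1) given $\theta$ to $\sum_iQ_i$, where $Q_i=\frac12\chi(a_i)1_{a_i>B}$. If $g_i\le r_i^2$, the density bound in (c) gives $\log\nu(e^{Q_i}|\theta)\le\eta$. Otherwise $S>Bd$, and $\chi(a_i)\le\chi(a_i^0)+Bg_i$ gives $\log\nu(e^{Q_i}|\theta)\le C+Bg_i/2\le Bg_i$. □

Let $h(s)=B\,E[s-s'\,|\,s]$ be the normalized mean impulse of (2.4). Then $0\le h(s)\le2B$ for $s\le B$, and $h(s)=Bs$ for $s>B$. A mean impulse equal to $1$ reproduces the true force. The next lemma shows that any deviation from $1$ dissipates entropy.

**LEMMA 3.2.** *Let $s$ have finite second moment and density $f\gamma$, where $\gamma$ is the standard normal density. Then*
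$$E\Big[s+B\log\frac{f(s')}{f(s)}\Big]\le-\frac{(Eh(s)-1)^2}{B^2}-E[s^2;s>B]+\eta.$$

*Proof.* Put $q=\Pr(s\le B)$, $m=E[h(s);s\le B]$ and $\tau=E[s^2;s>B]$. For $s'<s\le B$, the transition density $k$ of (2.4) satisfies
$$\gamma(s)k(s,s')=\gamma(s')(B-s')e^{-B(s-s')}.$$
For $|t|\le1/2$, let $\zeta=\log(1-t)+tB(s-s')$. Integrating first over $s$ gives
$$B\,E\big[e^\zeta f(s')/f(s);\,s\le B\big]\le E[B-s;\,s\le B].$$
Now use $\log x\le xe^\zeta-1-\zeta$. The event $s\le B$ contributes at most
$$-Bq\log(1-t)-Btm\le Bt^2-Bt(m-q).$$
With $t=(m-q)/(4B)$, this is at most $-(m-q)^2/8$.

For $s>B$, use $\int\gamma\log f\le0$ and $-f\log f\le-fs^2/4+e^{s^2/4}$. This event contributes at most
$$E[s-Bs^2/4;\,s>B]+\eta\le-B\tau/8+\eta.$$
Finally, $Eh-1=(m-q)+E[Bs-1;s>B]$, so $(Eh-1)^2\le2(m-q)^2+2B^2\tau$. The claim follows because $B\ge24$. □

We now study the dynamics on $[0,2]$ within one epoch. Let $H(t)$ be the relative entropy of its law with respect to $\Pi$.

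The process does not explode, and all its moments stay finite. To see this, let $\mathcal E=1+|\nabla U_0|^2+|v|^2+\sum|o_i|$, which the flow conserves. Kicks have rate $O(\sqrt{\mathcal E})$ and raise $\mathcal E$ by $O(\sqrt{\mathcal E})$. Records have constant rate and raise it by $O(\mathcal E)$. The random factors in these increments have all moments. So the generator applied to $\mathcal E^n$ is at most a constant times $\mathcal E^n$, for every $n$.

The mean acceleration given $Z_t$ is

$$b_t=-\nabla U_0-\sum_i\bar p_i\nabla a_i,\qquad \bar p_i=E\big[\min\{1,\Lambda_i/|F_i|\}\,p_i\,h(s_i)\,\big|\,Z_t\big]\ge0.\tag{3.5}$$

Define $\mathcal D(t)=\sum_iE[(\bar p_i-(a_i)_+)^2;\,a_i\le B]$.

**LEMMA 3.3.** *If $H(0)\le Bd$, then $H(t)+\int_0^t\mathcal D\le H(0)+\eta$ for all $t\le2$.*

*Proof.* Let $f$ be the density of the current law with respect to $\Pi$, and let $f^+$ be its value at the point reached by a jump. The flow preserves Lebesgue measure and changes $-\log\Pi$ at rate $\sum_i|F_i|s_i$. Hence $H(t)-H(0)$ is at most the time integral of

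$$\sum_iE\Big[|F_i|s_i+B\min\{|F_i|,\Lambda_i\}\log\frac{f^+_{\mathrm{kick},i}}f+B^3\sqrt L\,\log\frac{f^+_{\mathrm{record},i}}f\Big].\tag{3.6}$$

No smoothness of $f$ is needed for this. One truncates the logarithm of the Lebesgue density at $\pm n$ and lets $n\to\infty$. The limit is justified because $f^+/f$ and the jumps of $\log\Pi$ are integrable against the jump rates.

By Jensen's inequality, the expected logarithm in the record term is at most minus the conditional relative entropy of $o_i$. By (2.1), the record term is therefore at most

$$-\tfrac12B^3\sqrt L\;E[y_i;\,y_i>B]+\eta.\tag{3.7}$$

Let $e_i=(|F_i|-\Lambda_i)_+$ be the part of the force that the kicks miss. We have $|F_i|^2\le4B^2(r_i^2+2Lg_i)$ and $g_i\le w_i+y_i$. So $e_i>0$ forces $g_i>2w_i$, and hence $a_i>B$ and $y_i>B$. In that case $|F_i|^2-\Lambda_i^2\le8B^2Ly_i$. Since $\Lambda_i\ge4B\sqrt L$, we get

$$e_is_i\le Be_i+e_i^2/\Lambda_i+\Lambda_is_i^21_{s_i>B}\le\tfrac12B^3\sqrt L\,y_i+\Lambda_is_i^21_{s_i>B}\quad\text{on }\{e_i>0\}.\tag{3.8}$$

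In (3.6), write $|F_i|=\min\{|F_i|,\Lambda_i\}+e_i$. Apply Lemma 3.2 given $Z$, $o$ and the part of $v$ orthogonal to $\nabla a_i$. Its second negative term, together with (3.7), cancels (3.8).

On $\{a_i\le B\}$ we have $e_i=0$ and $\bar p_i=(a_i)_+E[h(s_i)|Z]$. There $|F_i|$ is a function of $Z$, and $|F_i|\ge r_i(a_i)_+\ge B^2(a_i)_+^2$. By Jensen's inequality, the first negative term of Lemma 3.2 contributes at most $-\mathcal D$ in total. Thus
$$H(t)+\int_0^t\mathcal D\le H(0)+\eta\int_0^t\sum_iE\Lambda_i .$$
Now (3.1) and Gronwall's inequality give the result. □

The next lemma is the source of acceleration. Neither the dimension nor the smoothness constant appears in it.

**LEMMA 3.4.** *Let $\beta$ be integrable on $[0,2]$. Suppose that, for each $t$ and each coupling of $Z_t$ with $Y\sim\nu$,*
$$E[\langle Z_t-Y,b_t\rangle+U(Z_t)-U(Y)]\le\beta(t).$$
*Then*
$$\int_0^2(2-t)\big[\mathrm{KL}(Z_t\|\nu)-2\,\mathrm{KL}(v_t|Z_t)-\beta(t)\big]dt\le \mathrm{KL}(Z_0\|\nu).$$

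*Proof.* We differentiate a regularized Wasserstein distance twice. Let $X_t=Z_t+\sigma G$, where $G$ is a fixed independent standard normal vector. The density of $X_t$ is positive and continuous, and $\Theta=\mathrm{Cov}(v_t|X_t)$ is a continuous function of $X_t$.

Take a finitely supported law $\nu'=\sum_{j\le J}\omega_j\delta_{u_j}$ with positive weights, and $\varepsilon>0$. For a function $\psi$ on its support, put
$$\Phi_\psi(x)=\varepsilon\log\sum_j\omega_je^{(\langle x,u_j\rangle-\psi(u_j))/\varepsilon},\qquad M(t)=\min_\psi\{E\Phi_\psi(X_t)+\nu'(\psi)\}.$$
Modulo constants, the objective is coercive and has positive definite Hessian in $\psi$. By the implicit function theorem, it has a minimizer $\psi_t$ that is $C^1$ in $t$. Write $\Phi=\Phi_{\psi_t}$.

Given $X_t$, draw $Y$ independently of $v_t$, with probabilities proportional to the terms of the sum. Then $Y\sim\nu'$, $\nabla\Phi=E[Y|X_t]$ and $\nabla^2\Phi=\mathrm{Cov}(Y|X_t)/\varepsilon$. We have $M'=E\langle\nabla\Phi,v_t\rangle$, so $M'(0)=0$. Differentiate again, and add the time derivative of the optimality condition tested against $\dot\psi_t$. This gives
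$$M''=E\langle\nabla\Phi,b_t\rangle+\varepsilon^{-1}E\,\mathrm{Var}\big(\langle v_t,Y\rangle-\dot\psi_t(Y)\,\big|\,X_t,v_t\big).$$
Split $v_t$ into $E[v_t|X_t]$ and a centered part. The cross term has mean zero, so

$$M''\ge E\langle\nabla\Phi,b_t\rangle+E\,\mathrm{tr}(\nabla^2\Phi\,\Theta).\tag{3.9}$$

By the Gibbs variational principle, $M(t)$ is the maximum of $E\langle X_t,Y\rangle-\varepsilon I(X_t;Y)$ over couplings with $\nu'$, and our coupling attains it. The mutual information $I$ is at most $\log J$. Let $\nu'\to\nu$ in $W_2$, with $\varepsilon\log J\to0$. Then
$$M(t)\to\tfrac12\big(E|X_t|^2+\nu(|\cdot|^2)-W_2^2(X_t,\nu)\big).$$
By uniqueness in (F3), the couplings converge to $(X_t,T_t(X_t))$, together with their second moments. Approximating $T_t$ by bounded continuous maps shows that $\nabla\Phi(X_t)\to T_t(X_t)$ in $L^2$.

The positive semidefinite Hessians $\nabla^2\Phi$ therefore converge vaguely to the distributional derivative of $T_t$, which dominates $\nabla T_t$. Since $\Theta$ and the density are continuous,
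$$\liminf E\,\mathrm{tr}(\nabla^2\Phi\,\Theta)\ge E\,\mathrm{tr}(\nabla T_t\,\Theta).$$
Integrate (3.9) against $2-t$ and use Fatou's lemma. Also use $\frac{d^2}{dt^2}\frac12E|X_t|^2=E[|v_t|^2+\langle X_t,b_t\rangle]$. With $Y_t=T_t(X_t)$, we obtain

$$-\tfrac12W_2^2(X_0,\nu)\le\int_0^2(2-t)\,E\big[|v_t|^2+\langle X_t-Y_t,b_t\rangle-\mathrm{tr}(\nabla T_t\,\Theta)\big]dt.\tag{3.10}$$

We insert three relations:
$$\mathrm{tr}(\nabla T_t\,\Theta)\ge d+N+\log\det\nabla T_t+\log\det\Theta,$$
$$E\log\det\nabla T_t=\mathrm{KL}(X_t\|\nu)-E[U(X_t)-U(Y_t)],$$
$$E[|v_t|^2-d-N-\log\det\Theta]\le2\,\mathrm{KL}(v_t|X_t)\le2\,\mathrm{KL}(v_t|Z_t).$$
The first is $x\ge1+\log x$ applied to eigenvalues. The second is (F3). The third holds because Gaussians maximize entropy for a given covariance, and because relative entropy is convex.

Finally let $\sigma\to0$. Since $\nabla U$ grows at most linearly, replacing $X_t$ by $Z_t$ in $E[\langle X_t-Y_t,b_t\rangle+U(X_t)]$ costs $o(1)$, uniformly in $t$. Lower semicontinuity of relative entropy and (F2) finish the proof. □

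### 3.1. Convergence of the hybrid dynamics.

**THEOREM 3.5.** *The output law $\rho$ of $\mathrm{Sample}(r)$ satisfies $\mathrm{KL}(\rho\|\pi_r)\le\eta$. The expected number of queries is at most $CB^5\big(\sum_ir_i+\sqrt{LN(N+d)}\big)$.*

*Proof.* Consider one epoch. Put $K(t)=\mathrm{KL}(\theta_t\|\pi_r)$ and $\mathcal S(t)=E[S(\theta_t);S(\theta_t)>Bd]$. Assume that $K:=K(0)=H(0)\le Bd$.

*Step 1: The error in the force.* Couple $Z_t$ with $Y\sim\nu$, and write $a_i'=a_i(Y)$. The functions $U_0$ and $a_i$ are convex, and $\bar p_i\ge0$. So (3.5) gives
$$\langle Z_t-Y,b_t\rangle+U(Z_t)-U(Y)\le\sum_i\big[\chi(a_i)-\chi(a_i')-\bar p_i(a_i-a_i')\big].$$
For $p\ge0$ we have $pa'-\chi(a')\le p^2/2+p(a'-B)_+$. We bound the $i$th term in three cases.

- If $a_i<0$, then $\bar p_i=0$ and the term is nonpositive.
- If $0\le a_i\le B$, it is at most $\frac12(\bar p_i-a_i)^2+\bar p_i(a_i'-B)_+$.
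- If $a_i>B$, it is at most $\chi(a_i)+\bar p_i(a_i'-B)_+$.

We have $E\bar p_i^2\le4B^4(4+E|v_t|^2)$. By (3.1), Lemma 3.1(c) and the Cauchy–Schwarz inequality, $E[\bar p_i(a_i'-B)_+]\le\eta$. In view of (3.2), Lemma 3.4 applies with
$$\beta=\tfrac12\mathcal D+2\,\mathrm{KL}(z_t|\theta_t)+2B\mathcal S+\eta.$$
The chain rule gives $\mathrm{KL}(z_t|\theta_t)+\mathrm{KL}(v_t|Z_t)\le H(t)-K(t)$. Therefore

$$\int_0^2(2-t)K(t)\,dt\le K+\int_0^2(2-t)\big[2(H(t)-K(t))+2B\mathcal S+\tfrac12\mathcal D\big]dt+\eta.\tag{3.11}$$

*Step 2: The closing pass.* Let $\mu$ be the law of $\theta_t$, let $A=\{S>Bd\}$, and put $q=\mu(A)$. With $h_2$ the binary entropy,
$$K(t)=(1-q)\,\mathrm{KL}(\mu(\cdot|A^c)\|\pi_r)+q\,\mathrm{KL}(\mu(\cdot|A)\|\pi_r)-h_2(q).$$
By (2.1) and Lemma 3.1(b), the second term is at least $\mathcal S/2-qd$. Also $h_2(q)\le qB/16+e^{-B/16}$ and $qBd\le\mathcal S$.

Part 3 of the epoch replaces $\mu(\cdot|A)$ by $\rho_0$. By convexity, the resulting relative entropy is at most

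$$K(t)-\mathcal S/2+qd+h_2(q)+qBd/16\le K(t)-\mathcal S(t)/4+\eta.\tag{3.12}$$

*Step 3: Contraction.* Let $\eta_0$ be the error term in Lemma 3.3. That lemma gives
$$\Delta(t):=K+\eta_0-K(t)+\mathcal S(t)/4\ \ge\ \big(H(t)-K(t)\big)+\mathcal S(t)/4+\int_0^t\mathcal D,$$
and all three terms on the right are nonnegative. Moreover $K(t)\ge K-\Delta(t)$, and $\int_0^2(2-t)\mathcal D\,dt=\int_0^2\big(\int_0^t\mathcal D\big)dt$. So (3.11) yields
$$2K-2\int_0^2\Delta\le K+\big(16B+\tfrac12\big)\int_0^2\Delta+\eta.$$
Hence $\int_0^2\Delta\ge(K-\eta)/(17B)$. Average (3.12) over the uniform duration of the epoch. By convexity, the relative entropy at its end is at most
$$K-\tfrac12\int_0^2\Delta+\eta\le\Big(1-\frac1{34B}\Big)K+\eta.$$
Initially $K\le Bd/16$. So the assumption $K\le Bd$ persists, and after $34B^2$ epochs $K\le\eta$.

One epoch costs at most $2N+\int_0^2\sum_i(B\,E\Lambda_i+B^3\sqrt L)\,dt$ queries in expectation. We have $\Lambda_i\le2Br_i+4B\sqrt{Lw_i}$, and (3.1) gives $E\sum\sqrt{w_i}\le C\sqrt{BN(N+d)}$. This proves the cost bound. □

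### 3.2. Convergence to the posterior.

It remains to remove the penalty $P$. This requires large $r_i$ for the observations with large losses under $\pi$, and these are not known in advance. We show that (2.5) finds them.

Let $\theta\sim\pi$, and let $\xi$ be an independent standard exponential variable. Let $m_i$ be the median of $g_i(\theta)+\xi$, and put
$$\epsilon(r)=B^2d\,\max_i m_i/r_i^2 .$$

**LEMMA 3.6.** *We have $\pi(P>\epsilon(r))\le\eta$. If $r'$ is obtained from $r$ by (2.5), then with probability at least $1-\eta$,*
$$\epsilon(r')\le(3+10\,\epsilon(r))/B^4.$$

*Proof.* The pair $(\theta,u)$ with $u=g_i(\theta)+\xi$ has density proportional to $e^{-(V-g_i)-u}1_{u\ge g_i}$, which is log-concave. So the survival function of $u$ is log-concave. It equals $1$ at $0$ and $1/2$ at $m_i$, and hence $\pi(g_i>Bm_i)\le2^{-B}$.

Outside an event of $\pi$-probability $\eta$, we thus have $S\le Bd$ and $g_i\le Bm_i$ for all $i$. There $P\le\epsilon(r)$, by Lemma 3.1(a). Since $0\le P\le S^2$ everywhere, Lemma 3.1(b) also gives
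$$K_*:=\mathrm{KL}(\pi\|\pi_r)\le\pi(P)\le\epsilon(r)+\eta.$$

By (F2), there is a coupling $X\sim\pi_r$, $Y\sim\pi$ under which the Bregman divergence $D$ of $V+P$, based at $X$, has mean at most $K_*$. The function $V+P-\frac12|\theta|^2-g_i$ is convex. Together with (2.2), this gives
$$g_i(Y)\le g_i(X)+\langle\nabla g_i(X),Y-X\rangle-\tfrac12|Y-X|^2+D\le(1+L)g_i(X)+D.$$

By Theorem 3.5 and Pinsker's inequality, the $B$ samples defining $q_i$ can be taken to be exact draws from $\pi_r$, except with probability $\eta$. Then $\pi_r(g_i\le q_i)\ge0.9$ for all $i$, except with probability $N(0.9)^B$.

Fix such values $q_i$. The events $g_i(X)\le q_i$, $D\le10K_*$ and $\xi\le2$ hold together with probability at least $0.8-e^{-2}>1/2$. So $m_i\le2+2Lq_i+10K_*$. Dividing by $r_i'^2=B^6d(1+Lq_i)$ proves the claim. □

**THEOREM 3.7.** *Under Assumption A, the output of the algorithm of Section 2 is within total variation distance $\delta$ of $\pi$. Its expected number of queries is at most*
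$$C'\big(N\sqrt L+N\sqrt d+d\sqrt{NL}\big)\log^{11}\frac{2NdL}\delta+C'N\sqrt L\,\log\big(2+|\nabla V(0)|\big),$$
*where $C'$ is an absolute constant and $V$ is as in (1.1).*

*Proof.* Lemma 3.1(b) gives $m_i\le2+4d$, so initially $\epsilon(r)\le d$. By Lemma 3.6, after $B$ updates we have $\epsilon(r)\le1$ with probability at least $1-\eta$. In that case $\pi(P>1)\le\eta$.

Each final attempt is accepted with probability at least $1/e$. An accepted exact draw from $\pi_r$ has density proportional to $\pi\min\{1,e^{1-P}\}$, which is within $\eta$ of $\pi$ in total variation. Inexact draws, and the event that all attempts fail, add $\eta$ to the error. The total is at most $\delta$ when $C_0$ is large.

In every update $\sum_iq_i\le B^2d$. By the Cauchy–Schwarz inequality,
$$\sum_ir_i\le B^4\big(N\sqrt d+d\sqrt{NL}\big).$$
There are at most $B^2+B$ calls to $\mathrm{Sample}$, each followed by one pass, and Theorem 3.5 bounds their cost. The cost of centering follows from (F1), since $V(0)-\min V\le\frac12|\nabla V(0)|^2$ and $|\nabla V|^2\le2\kappa(V-\min V)$. □

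## 4. Optimality and examples.

### 4.1. A lower bound.

The lower bound of [3] needs a dimension much larger than $N$, so it does not cover large data sets in moderate dimension. The following result does. The algorithm may be randomized and adaptive, and may query arbitrary points.

**THEOREM 4.1.** *Let $N\ge d\ge2$, $\lambda=\frac14\sqrt{d/\log N}$ and $k=\lfloor\frac19\min\{\sqrt L,\lambda\}\rfloor$. Suppose an algorithm has total variation error at most $1/2$ on every posterior satisfying Assumption A and $|\nabla V(0)|\le8Ld$. Then on some such posterior it makes at least $Nk/800$ queries in expectation.*

*Proof.* We may assume $k\ge1$. Then $\lambda\ge9$, $N\ge d\ge800$ and $k\le d/2$.

*Step 1: The instance.* Choose a uniformly random orthonormal family $e_1,\dots,e_k$. Independently, choose distinct uniformly random indices $I_1,\dots,I_k$. Let $\mathcal K_j$ be the convex hull of the unit ball and the points $\lambda e_1,\dots,\lambda e_j$. Define half-spaces
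$$H_1=\{u:\langle e_1,u\rangle\ge8\},\qquad H_j=\{u:\langle e_{j-1}-e_j,u\rangle\le2/\lambda\}\quad(2\le j\le k).$$
Put $C_{I_j}=\mathcal K_k\cap H_j$, and $C_i=\mathcal K_k$ for all other $i$. Every $C_i$ contains $u^\circ=8\sum_je_j$. With $u=\theta/\sqrt d$, set
$$f_i(\theta)=\tfrac12Ld\;\mathrm{dist}(u,C_i)^2.$$
Assumption A holds, and a query is answered by projecting onto $C_i$. Only $f_{I_1}$ contributes to $\nabla V(0)$, so $|\nabla V(0)|\le8Ld$. Evaluating at $u^\circ$ gives $\min V\le32kd$.

Let $A$ be the set of $u$ whose projection $p$ onto $\mathcal K_k$ has $\langle e_k,p\rangle\le1$. For $u\in A$, telescoping the coordinates $\langle e_j,u\rangle$ gives
$$6\le7-\frac{2k}\lambda\le\sqrt2\,\Big(\mathrm{dist}(u,\mathcal K_k)+\sum_j\mathrm{dist}(u,C_{I_j})\Big).$$
Hence $V\ge9Ld/(2k)\ge288kd$ on $A$. As in Lemma 3.1(b), $\pi(e^{(V-\min V)/2})\le2^d$. So $\pi(u\in A)\le2^de^{-128d}$.

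*Step 2: A simulated oracle.* The simulation starts in stage $j=0$. When the index $I_{j+1}$ is queried in stage $j$, it moves to the next stage before answering. In stage $j$, it answers index $I_l$ with $l\le j$ by projecting onto $\mathcal K_j\cap H_l$. It answers every other index by projecting onto $\mathcal K_j$.

Let $p$ be its answer to a query at $u$. Write $u-p=n+n'$, where $n$ is an outer normal to $\mathcal K_j$ at $p$, and $n'$ is an outer normal to the half-space used, or zero if none is used. This is possible because $H_l$ meets the interior of $\mathcal K_j$ for $l\le j$. Suppose that

$$|\langle e_m,n\rangle|\le|n|/\lambda\quad\text{and}\quad|\langle e_m,p\rangle|\le1/\lambda\qquad\text{for all }m>j.\tag{4.1}$$

Since $\langle n,p\rangle\ge|n|$, the first condition makes $n$ an outer normal to $\mathcal K_k$ at $p$. The second gives $p\in H_l$ for all $l\ge j+2$. So $p$ is also the true answer.

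Condition on the simulated history and on $e_1,\dots,e_j$. Each $e_m$ with $m>j$ is then uniform on the unit sphere of their orthogonal complement. The component of $p$ in that complement has norm at most one. By concentration on the sphere, each inequality in (4.1) fails with probability at most $2e^{-d/(4\lambda^2)}=2N^{-4}$.

Thus, with probability at least $0.99$, (4.1) holds for the first $Nk/80$ queries, and also for the projection onto $\mathcal K_j$ of any output produced by then.

*Step 3: Counting queries.* The simulated answers before stage $j$ do not depend on $I_{j+1}$. So this index is uniform among at least $N/2$ values when stage $j$ begins. The stage therefore ends within $N/40$ queries with probability at most $1/20$.

To finish all $k$ stages within $Nk/80$ queries, at least half of them must be this short. By Markov's inequality, that has probability at most $1/10$.

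Suppose the expected cost is below $Nk/800$ on every instance. Then the algorithm stops within $Nk/80$ queries with probability at least $9/10$. With probability at least $0.79$, it therefore stops in a stage $j<k$ with (4.1) in force, and its output lies in $A$. By Step 1, its error exceeds $1/2$ on some instance. □

**COROLLARY 4.2.** *Let $L=d$ and $N\ge d^2$. Let $N$, $1/\delta$ and the allowed size of $|\nabla V(0)|$ be polynomial in $d$, the last being at least $8d^2$. Then the optimal expected number of passes for sampling under Assumption A is $\widetilde\Theta(\sqrt d)$.*

### 4.2. Binary and multinomial logistic regression.

The experiments in [4] use these two models with standard normal priors. In the binary model, with feature vector $x_i$, we have $0\preceq\nabla^2f_i\preceq\frac14|x_i|^2I$. In the multinomial model, with class probabilities $p$,
$$0\preceq\nabla^2f_i=(\mathrm{diag}\,p-pp^T)\otimes x_ix_i^T\preceq|x_i|^2I .$$
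If the features lie in $[-1,1]$, Assumption A holds with $L=d$ in both cases. For $N\ge d^2$, Theorem 3.7 then samples the posterior in $\widetilde O(\sqrt d)$ passes.

This holds for every design and every labeling, including separable data and misspecified models. No Gaussian approximation of the posterior is used. Theorem 4.1 concerns the whole class in Assumption A and is not a lower bound for these particular models.

## 5. Remarks.

For large data sets with $L\ge d$, a hybrid of full passes and single-observation updates samples the posterior at the accelerated optimization rate. For $L\asymp d$, no algorithm improves on it by more than logarithmic factors.

The bounds do not match when $L$ and $d$ have different orders. In particular, we do not know whether the term $N\sqrt d$ is necessary for $L\ll d$. It enters through the condition $r_i^2\ge B^6d$, which keeps the penalty $P$ small. We also do not know whether the term $d\sqrt{NL}$ is necessary for $N\ll d^2$. Finally, the results concern query complexity. The logarithmic factors have not been optimized, and we make no claim about practical performance.
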